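\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\var}{var}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title{A shortest path criterion for root-$n$ estimation in causal graphical models with mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which pre-treatment covariates must be measured for an interventional mean to be estimable at rate $n^{-1/2}$. The causal graph is arbitrary and may contain hidden variables. Each covariate $W$ has dimension $d_W$ and smoothness $s_W$. The density of treatment and covariates is bounded below, and both it and the outcome regression lie in the corresponding mixed H\"older class. Treatment rules are static or piecewise constant. Define the length of a back-door path as the sum of $s_W/d_W$ over its measured non-colliders. If every back-door path is longer than $1/4$, we construct a root-$n$, asymptotically normal estimator. If some back-door path is shorter than $1/4$, and its colliders affect the outcome or the inputs of the rule other than through treatment, then for some rule no estimator attains this rate. Thus the classical condition $s/d>1/4$ becomes a shortest path condition, and root-$n$ estimation can be possible although it is impossible from every minimal adjustment set. When all covariates share the same ratio $s_W/d_W$, one maximum flow computation finds a cheapest set that meets the criterion and has the smallest non-parametric asymptotic variance among the cheapest such sets.
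\end{abstract}

\section{Introduction}

This paper concerns the use of a causal graph to decide which covariates to measure in an observational study. The usual advice is to measure an adjustment set, so that the interventional mean is identified by the g-formula \citep{robins1986}, and to choose among adjustment sets according to cost and asymptotic variance. A comparison of asymptotic variances presupposes that root-$n$ estimators exist. With continuous covariates they need not. We give a graphical criterion for their existence and show that it changes which variables should be measured.

The graphical theory of efficient adjustment is by now well developed. \citet{henckel} characterized the optimal adjustment set in linear models, and \citet{rs2020} did so in non-parametric models. \citet{ssr} allowed hidden variables and individualized rules, and a recent preprint characterizes when a uniformly optimal set exists \citep{uniform}. Minimum cost adjustment sets can be computed with network flows \citep{zander}. Our starting point is the theorem of \citet{sr} that one minimum cost adjustment set is at least as efficient as all the others, under every law, and can be read off a maximum flow.

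A separate literature determines when root-$n$ estimation is possible. Suppose there is one vector of confounders, of dimension $d$, and that the propensity score and the outcome regression have H\"older smoothness $s$. If $s/d>1/4$ there are efficient root-$n$ estimators \citep{robins2008,liu2017}. If $s/d<1/4$ no estimator converges faster than $n^{-4s/(d+4s)}$ \citep{robins2009}. The same threshold governs integral functionals of a density \citep{bickel,birge}. Analogous limits hold when smoothness is replaced by error bounds for black-box estimators \citep{bkw,jin}. These lower bounds impose no conditional independences on the covariates, so they do not say what can be done once a graph has been postulated.

We show that, in a causal graph with mixed H\"older smoothness, the ratio $s/d$ is replaced by
\[
\ell(Z)=\min_{\text{back-door paths}}\ \ \sum_{\text{non-colliders }W\in Z\text{ on the path}}\frac{s_W}{d_W},
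\]
where $Z$ is the set of measured covariates. If $\ell(Z)>1/4$, then in any graph there is a root-$n$ estimator with the usual non-parametric influence function. If $\ell(Z)<1/4$, then under a condition on colliders there is a rule whose value cannot be estimated faster than $n^{-4\ell(Z)/\{1+4\ell(Z)\}}$. The condition holds in every graph if rules may use all measured covariates. For static rules it holds, for example, if every measured covariate affects the outcome by some route that avoids treatment.

Smoothness therefore accumulates along a back-door path. Blocking a path a second time adds nothing to identification, but it can turn a slow rate into the parametric one. In both example graphs of \citet{sr} there is a range of smoothness in which no minimal adjustment set permits root-$n$ estimation, by any method, while a larger set does. We solve the resulting design problem when the ratios $s_W/d_W$ are equal. The theorem of \citet{sr} is the case in which each path needs to be blocked once.

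Our estimator balances covariates successively on a sequence of overlapping adjustment sets that moves from the treatment to the outcome. Several of its ingredients are known. Sieve balancing appears in \citet{chan}. Bias removal with undersmoothed projections computed from separate observations comes from \citet{robins2008} and \citet{newey}. The sieves are hyperbolic crosses \citep{dung}, and the adjustment sets form the packing of cuts that is dual to a shortest path \citep{fulkerson}. The new step is to measure the remaining imbalance in a norm that changes along the sequence, which makes the gains multiply even though the sets overlap. The lower bound extends the mixture method of \citet{robins2009} from one variable to a path.

The paper is structured as follows. Section \ref{sec:back} collects notation and Section \ref{sec:model} states the model. Section \ref{sec:length} relates path lengths to separators in an undirected graph. Section \ref{sec:est} contains the estimator and the two main theorems. Section \ref{sec:flow} treats the design problem and gives examples. All proofs are in the Appendix.

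\section{Background}\label{sec:back}

\subsection{Graphs}

Paths have distinct vertices. In an undirected graph, $S$ separates $U$ from $U'$ if every path between $U$ and $U'$ meets $S$. In a directed acyclic graph $\G$, we write $\an_\G$ and $\nd_\G$ for ancestors and non-descendants, a vertex being its own ancestor and descendant. An interior vertex of a path is a collider if both adjacent edges of the path point into it, and a non-collider otherwise. The moral graph of $\G$ is the undirected graph that joins two vertices if they are adjacent or have a common child. A law that factorizes according to $\G$ satisfies every conditional independence given by separation in the moral graph \citep{lauritzen}.

\subsection{Flow networks}

A flow network is a directed graph with capacities in $[0,\infty]$, a source and a sink. A cut is a set of vertices that contains the source and not the sink. Its capacity is the total capacity of the edges leaving it. Suppose some cut has finite capacity. Given a maximum flow, the vertices reachable from the source by augmenting paths then form a min-cut that is contained in every min-cut (\citealp{picard}; see also \citealp[Proposition 3]{sr}).

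\subsection{Mixed H\"older classes}

Let $s>0$ and $\underline{s}=\lceil s\rceil-1$. The H\"older norm of a function $g$ on $[0,1]^d$ is the supremum of $|\Lambda g|$ over the functionals
\[
\Lambda g=\partial^\alpha g(x),\quad |\alpha|\le \underline{s},
\qquad\text{and}\qquad
\Lambda g=\frac{\partial^\alpha g(x)-\partial^\alpha g(x')}{|x-x'|^{s-\underline{s}}},\quad |\alpha|=\underline{s}.
\]
Now let $g$ be a function of several blocks $x_W\in[0,1]^{d_W}$, with continuous mixed derivatives up to order $\underline{s}_W$ in each block. Its mixed H\"older norm is
\[
\|g\|_{\mathbf s}=\sup\Big|\Big(\bigotimes_W\Lambda_W\Big)g\Big|,
\]
where $\Lambda_W$ ranges over the functionals above for $s_W$ and acts on $x_W$. With one block this is the ordinary H\"older norm.

We use the following facts, which follow from their one-block versions by induction on the number of blocks. Here and below, $\lesssim$ hides constants that depend neither on the sample size nor on the law in the model.
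\begin{itemize}
\item[(H1)] $\|gh\|_{\mathbf s}\lesssim\|g\|_{\mathbf s}\|h\|_{\mathbf s}$. If $g\ge c>0$, then $\|1/g\|_{\mathbf s}$ is bounded in terms of $c$ and $\|g\|_{\mathbf s}$. Integrating out a block does not increase the norm.
\item[(H2)] If $|\int h\,\phi_W|\le a_W\|h\|_{\mathbf s}$ for each $W$ and all functions $h$ of $x_W$, then $|\int g\prod_W\phi_W|\le\|g\|_{\mathbf s}\prod_W a_W$.
\end{itemize}

\section{Causal graphical models}\label{sec:model}

We adopt the setting of \citet{sr}. A directed acyclic graph $\G$ has vertex set $V$, and the law $P$ of $V$ belongs to the set $\mathcal M(\G)$ of laws that factorize according to $\G$. Only $N\subset V$ is observable. The treatment $A\in N$ takes values in a finite set $\mathcal A\supset\{0,1\}$. The outcome $Y\in N$ is a descendant of $A$ and takes values in $[0,1]$. A treatment rule is a conditional law $\pi(a\mid L)$, where $L\subset N\cap\nd_\G(A)$. The interventional mean $\chi_\pi(P)$ is the mean of $Y$ after the factor of $A$ is replaced by $\pi$.

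Let $\G^*$ be the subgraph induced by $\an_\G(\{A,Y\}\cup L)$, with the edges out of $A$ removed. The candidate covariates $\CC$ are the vertices of $\G^*$ in $N\cap\nd_\G(A)$. Each $W\in\CC$ has a cost $c(W)>0$, takes values in $[0,1]^{d_W}$ and has a smoothness $s_W>0$. Put
\[
\gamma_W=s_W/d_W.
\]

\begin{definition}
For $M>\#\mathcal A$, the model $\mathcal P(M)$ consists of the laws in $\mathcal M(\G)$ under which $(A,\CC)$ has a density $f(a,x)$ and, for all $a$,
\[
f(a,\cdot)\ge 1/M,\qquad \|f(a,\cdot)\|_{\mathbf s}\le M,\qquad \|E_P(Y\mid A=a,\CC=\cdot)\|_{\mathbf s}\le M.
\]
The state spaces of the remaining vertices are unrestricted.
\end{definition}

The investigator chooses $Z$ with $L\subset Z\subset\CC$ and observes $n$ independent copies of $(Z,A,Y)$. By (H1), the density $f(a,z)$ and the regression $b(a,z)=E_P(Y\mid A=a,Z=z)$ satisfy bounds of the same form.

We consider \emph{grid rules}, that is, rules that are constant on each cell of a finite partition of the range of $L$ into boxes. They include static rules, threshold rules and decision trees. We say that $Z$ \emph{permits root-$n$ estimation} if, for every grid rule, some estimator satisfies $\widehat\chi-\chi_\pi(P)=O_p(n^{-1/2})$ uniformly over $\mathcal P(M)$.

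\section{Lengths of back-door paths and their graphical characterization}\label{sec:length}

Let $\YY=\an_{\G^*}(\{Y\}\cup L)$. These are the vertices with a directed path to $Y$ or $L$ that avoids $A$.

\begin{definition}
A back-door path is a path between $A$ and $Y$ in $\G^*$. Its length is the sum of $\gamma_W$ over its non-colliders that belong to $Z$. We let $\ell(Z)$ be the least length of a back-door path, and $\ell^*(Z)$ the least length of a back-door path whose colliders all belong to $\YY$. An empty minimum is $\infty$.
\end{definition}

Let $\HH$ be the undirected graph on $\CC\cup\{A,Y\}$ that joins two vertices if the moral graph of $\G^*$ connects them by a path with no interior vertex in $\CC\cup\{A,Y\}$. This is the graph $\HH^1$ of \citet{ssr}, without the edges that they add between $L$ and $\{A,Y\}$.

\begin{lemma}\label{lem:length}
$\ell(Z)$ is the minimum, over paths between $A$ and $Y$ in $\HH$, of the sum of $\gamma_W$ over the vertices of the path in $Z$. Moreover $\ell(Z)\le\ell^*(Z)$, with equality if
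\begin{enumerate}
\item $Z\subset\YY$, which is always so when $L=Z$; or
\item no vertex of $\G^*$ outside $\YY\cup\{A\}$ has more than one parent.
\end{enumerate}
\end{lemma}

Hence $\ell(Z)$ is found by a shortest path computation, and it is positive exactly when $Z$ separates $A$ from $Y$ in $\HH$. The next lemma records the standard consequences of separation.

\begin{lemma}\label{lem:markov}
Let $U,S,U'\subset\CC$ be disjoint, and let $S$ separate $\{A\}\cup U$ from $\{Y\}\cup U'$ in $\HH$. Then, under every $P\in\mathcal P(M)$,
\[
(A,U)\ind U'\mid S\qquad\text{and}\qquad Y\ind U\mid A,S,U'.
\]
If $\ell(Z)>0$, then $\chi_\pi(P)=E_P\{\sum_a\pi(a\mid L)b(a,Z)\}$.
\end{lemma}

We now build the separators used by the estimator. Fix $\kappa\in(0,1)$. Give each $W\in Z$ weight $2\kappa\gamma_W$ and all other vertices weight zero. Let $r_W$ be the least total weight of the interior of a path from $A$ to $W$ in $\HH$. For $u\ge0$, partition $Z$ into
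\[
Z_u^-=\{W:r_W+2\kappa\gamma_W\le u\},\quad
S_u=\{W:r_W\le u<r_W+2\kappa\gamma_W\},\quad
Z_u^+=\{W:u<r_W\}.
\]

\begin{lemma}\label{lem:sweep}
For $0\le u<2\kappa\ell(Z)$, the set $S_u$ separates $\{A\}\cup Z_u^-$ from $\{Y\}\cup Z_u^+$ in $\HH$.
\end{lemma}

As $u$ grows, $S_u$ moves from $A$ towards $Y$, and each covariate stays in it for a time proportional to $\gamma_W$.

\section{Non-parametric estimation of the interventional mean}\label{sec:est}

The influence function of non-parametric estimators that adjust for $Z$ is
\[
\psi_{P,\pi}(Z)=\frac{\pi(A\mid L)}{f(A\mid Z)}\{Y-b(A,Z)\}+\sum_a\pi(a\mid L)b(a,Z)-\chi_\pi(P).
\]
We denote its variance by $\sigma^2_{\pi,Z}(P)$.

\subsection{Balancing along a sequence of separators}

For a grid rule, $\chi_\pi(P)$ is a finite linear combination of integrals $\int_{\mathcal B}b(a,z)f(z)\,dz$ over boxes $\mathcal B$, where $f(z)$ is the density of $Z$. We estimate each integral separately. We describe the estimator when $\mathcal B$ is the unit cube. For another box, rescale it to the unit cube and multiply each summand of every sample mean by the indicator of $Z\in\mathcal B$.

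Fix $a$. Write $p=f(a,\cdot)$, $b=b(a,\cdot)$ and $I_a$ for the indicator of $A=a$. Let $p_S$ be the marginal of $p$ on $S$. Choose $0<\rho<\min\{1,2\ell(Z)\}$, and then $\kappa<1$ such that $\rho\le\kappa^2\min\{1,2\ell(Z)\}$. Let
\[
0=u_0<u_1<\dots<u_I=\rho/\kappa
\]
consist of the two endpoints and all the numbers $r_W$ and $r_W+2\kappa\gamma_W$, $W\in Z$, that lie between them.

Let $\mathcal V_{W,j}$ be the functions of $x_W$ that are polynomials of degree at most $\underline{s}_W$ on each dyadic cube of side $2^{-j}$. Put $J=n^\kappa$. The hyperbolic cross on $S\subset Z$ is the sum of the spaces $\bigotimes_{W\in S}\mathcal V_{W,j_W}$ over all indices with $\sum_{W\in S}d_Wj_W\le\log_2J$. Let $\Pi_S$ be the orthogonal projection onto it with respect to Lebesgue measure, and let $\Gamma_S$ be the kernel of $\Pi_S$.

We also need crude pilot estimators $\widehat p_S$, for $S=S_{u_0},\dots,S_{u_{I-1}}$, and $\widehat b$. By Lemmas \ref{lem:markov} and \ref{lem:sweep}, $b$ does not depend on $Z^-_{u_{I-1}}$, and we require the same of $\widehat b$. We further require that, for some $c_0>0$ and with probability tending to one uniformly over the model,
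\begin{equation}\label{eq:pilot}
\|\widehat p_S\|_{\mathbf s}+\|1/\widehat p_S\|_{\mathbf s}+\|\widehat b\|_{\mathbf s}\lesssim1,
\qquad
\|\widehat p_S-p_S\|_\infty+\|\widehat b-b\|_\infty\lesssim n^{-c_0}.
\end{equation}
Such pilots can be computed from $\lfloor n/\log n\rfloor$ observations. The targets are H\"older continuous and $p$ is bounded below, so histograms whose bin width is a small negative power of $n$ achieve the second bound, by Bernstein's inequality. Now replace each histogram by a nearly closest function, in supremum norm, among those that obey the known bounds on its target. This gives the first bound and preserves the second.

\begin{algorithm}[ht]
\DontPrintSemicolon
set $q=\lceil 2/\{c_0(1-\kappa)\}\rceil$, $T=qI$ and $\widehat w_0=0$\;
set aside $T+1$ folds of size $\lfloor n/\log n\rfloor$ and compute the pilots from fold $0$\;
\For{$i=0,\dots,I-1$, with $S=S_{u_i}$,}{
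\For{$t=qi+1,\dots,q(i+1)$}{
$\widehat w_t(z)=\widehat w_{t-1}(z)+\mathbb P_t\big[\Gamma_S(z,Z)\{1-I_a\widehat w_{t-1}(Z)\}\big]\big/\widehat p_S(z)$\;}}
\Return{the mean of $\widehat b(Z)+I_a\widehat w_T(Z)\{Y-\widehat b(Z)\}$ over the remaining observations}
\caption{Estimator of $\int bf$. Here $\mathbb P_t$ is the sample mean over fold $t$.}\label{alg:est}
\end{algorithm}

Algorithm \ref{alg:est} is an augmented inverse probability weighted estimator. Its weights are corrected a bounded number of times, so that the units with $A=a$ resemble the whole population on each separator in turn.

\begin{theorem}\label{thm:upper}
Let $L\subset Z\subset\CC$, let $\pi$ be a grid rule and let $0<\rho<\min\{1,2\ell(Z)\}$. The estimator $\widehat\chi_\pi$ obtained from Algorithm \ref{alg:est} satisfies
\[
\widehat\chi_\pi-\chi_\pi(P)=\mathbb P_n\psi_{P,\pi}(Z)+o_p(n^{-1/2})+O_p(n^{-\rho})
\]
uniformly over $\mathcal P(M)$, where $\mathbb P_n$ is the mean over the whole sample. In particular, if $\ell(Z)>1/4$ we may take $\rho>1/2$. Then $Z$ permits root-$n$ estimation, and $n^{1/2}\{\widehat\chi_\pi-\chi_\pi(P)\}$ converges in law to $N\{0,\sigma^2_{\pi,Z}(P)\}$.
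\end{theorem}

\subsection{Necessity of the criterion}

The next result applies to all estimators, including those that exploit every restriction implied by the graph.

\begin{theorem}\label{thm:lower}
Let $L\subset Z\subset\CC$ and suppose that $\ell^*=\ell^*(Z)<1/4$. There are a deterministic grid rule $\pi$ and a constant $c>0$ such that, for all large $n$, every estimator based on $n$ copies of $(Z,A,Y)$ satisfies
\[
\sup_{P\in\mathcal P(M)}P\left\{|\widehat\chi-\chi_\pi(P)|\ge c\,n^{-4\ell^*/(1+4\ell^*)}\right\}\ge\frac14 .
\]
The rule can be taken to be static if $L=\emptyset$, or if $\ell^*$ is attained by a path without colliders.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Suppose that $\ell(Z)=\ell^*(Z)$, as holds under either condition of Lemma \ref{lem:length}, and that $\ell(Z)\ne1/4$. Then $Z$ permits root-$n$ estimation if and only if $\ell(Z)>1/4$.
\end{corollary}

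When $\CC$ is a single common cause of $A$ and $Y$, this is the classical threshold, and Theorem \ref{thm:lower} gives the rate of \citet{robins2009}. We do not settle the cases with $\ell(Z)\le1/4\le\ell^*(Z)$. Below the threshold, the exponents in Theorems \ref{thm:upper} and \ref{thm:lower} differ, so we do not obtain the exact rate there. Nor do we consider designs that measure variables outside $\CC$, such as mediators.

\section{Optimal minimum cost designs and network flows}\label{sec:flow}

Corollary \ref{cor:threshold} leads us to minimize $c(Z)=\sum_{W\in Z}c(W)$ subject to $\ell(Z)>1/4$. For arbitrary ratios $\gamma_W$ this is NP-hard, since with a single back-door path it is a knapsack problem. For a common ratio, the constraint only counts how often each path is blocked.

\begin{definition}
A set $Z$ with $L\subset Z\subset\CC$ is a $k$-fold adjustment set if every path between $A$ and $Y$ in $\HH$ contains at least $k$ of its vertices.
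\end{definition}

Such a set exists if and only if $\CC$ is one. That cheapest families of disjoint cuts can be found with network flows is due to \citet{wagner}. What we add is a cheapest solution that is also statistically optimal. We stack $k$ copies of the network of \citet{sr}, using a standard device for integer labelings \citep{ishikawa}.

\begin{definition}
Take nodes $Y''$, $A'$, and $W',W''$ for each $W\in\CC$. The network $\mathcal D_k$ has vertices $(x,j)$, where $x$ is a node and $1\le j\le k$, and the following edges.
\begin{enumerate}
\item $(W',j)\to(W'',j)$, with capacity $c(W)$ if $W\in\CC\setminus L$ and zero if $W\in L$.
\item $(U'',j)\to(W',j)$, with infinite capacity, if $U\ne A$ and $W\ne Y$ are adjacent in $\HH$.
\item $(x,j)\to(x,j+1)$ and $(W',j)\to(W'',j+1)$, with infinite capacity, for $j<k$ and $W\in\CC$.
\end{enumerate}
The vertices $(Y'',j)$ are merged into the source and the vertices $(A',j)$ into the sink. Compute a maximum flow, and consider the cut reachable from the source by augmenting paths. The set $O_k$ consists of $L$ and all $W$ for which some edge $(W',j)\to(W'',j)$ leaves this cut.
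\end{definition}

\begin{theorem}\label{thm:design}
Suppose that a $k$-fold adjustment set exists. Then $O_k$ is a $k$-fold adjustment set of minimum cost. If $Z$ is another one, then $\sigma^2_{\pi,O_k}(P)\le\sigma^2_{\pi,Z}(P)$ for all rules $\pi$ and all $P\in\mathcal P(M)$.
\end{theorem}

For $k=1$ this is the theorem of \citet{sr}. Combining our three theorems gives the following.

\begin{corollary}\label{cor:design}
Suppose that $\gamma_W=\gamma$ for all $W\in\CC$, that $1/(4\gamma)$ is not an integer, and that $\ell(Z)=\ell^*(Z)$ for all $Z$. Let $k=\lceil1/(4\gamma)\rceil$. If $\CC$ is not a $k$-fold adjustment set, no subset of $\CC$ permits root-$n$ estimation. Otherwise $O_k$ is a cheapest subset that does, and it minimizes $\sigma^2_{\pi,Z}(P)$ among the cheapest ones. For grid rules this variance is attained by Algorithm \ref{alg:est}.
\end{corollary}

\subsection{Examples}

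In Figure 1 of \citet{sr}, the rule depends on a parent $X$ of $A$, and the back-door paths are
\[
A\leftarrow K\leftarrow B\to R\to Y\qquad\text{and}\qquad A\leftarrow K\leftarrow Q\to T\to Y.
\]
The cost of $K$ is 4, that of $B$ is 2, and the other costs are 1. Neither path has a collider, so Corollary \ref{cor:design} applies and gives the following designs.
\begin{center}
\begin{tabular}{lll}
\hline
Common ratio & Optimal set & Cost\\
\hline
$\gamma>1/4$ & $\{X,R,T\}$ & 3\\
$1/8<\gamma<1/4$ & $\{X,B,Q,R,T\}$ & 6\\
$1/12<\gamma<1/8$ & $\{X,K,B,Q,R,T\}$ & 10\\
$\gamma<1/12$ & none permits root-$n$ estimation & \\
\hline
\end{tabular}
\end{center}
For instance, let the covariates be Lipschitz blocks of dimension 6, so that $\gamma=1/6$. From any minimal adjustment set the worst-case error is at least of order $n^{-2/5}$. Measuring the set in the second row restores the rate $n^{-1/2}$.

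In their Figure 3 the back-door paths are $A\leftarrow B\to T\to Y$ and $A\leftarrow Q\to R\to Y$. With $\gamma=0.15$, root-$n$ estimation is possible if and only if all four covariates are measured. The threshold $\gamma=1/8$ for the full set does not change if more parallel paths of the same form are added. Now add a common parent $U$ of $A$ and $Y$, with $\gamma_U=0.3$. Every adjustment set contains $U$, so no two are disjoint. Nevertheless $\ell(\CC)=0.3$. Algorithm \ref{alg:est} balances on $\{U,B,Q\}$ and then on $\{U,T,R\}$, using half of the smoothness of $U$ at each stage.

The gain from long paths is not peculiar to mixed smoothness. Suppose that $V=\CC\cup\{A,Y\}$ and that the conditional densities of $A$ and of the covariates, given their parents, are bounded below. Suppose that these densities and the outcome regression are H\"older of order $s\le1$ in the ordinary sense, and that each involves at most $m$ covariates. A mixed difference is bounded by a multiple of the smallest increment raised to the power $s$. Hence the model holds with $s_W=s/m$. By Theorem \ref{thm:upper}, for fixed $m$ and bounded dimensions, any $s>0$ suffices once every back-door path has enough measured non-colliders.

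\section{Appendix}

We first prove the graphical lemmas and then the three theorems.

\subsection{Graphical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Deleting the colliders of a back-door path gives a path in the moral graph. Deleting from it the vertices outside $\CC\cup\{A,Y\}$ gives a path in $\HH$ of the same length.

Conversely, a path in $\HH$ expands to a walk in the moral graph. Inserting common children turns this into a walk in $\G^*$ on which every non-collider in $Z$ belongs to the original path. Take a walk from $A$ to $Y$ with this property and the fewest edges. If a vertex were repeated, we could remove the part between two of its occurrences. The merged occurrence is a non-collider only if one of the two was, so the property would persist. Hence the walk is a path, and it is no longer than the original one.

The inequality $\ell\le\ell^*$ and the second case of equality are immediate. Suppose $Z\subset\YY$, and take a shortest back-door path. Let $U$ be its last vertex outside $\YY$, which exists because $A\notin\YY$. There is a directed path from $U$ to $A$ in $\G^*$, and it avoids $\YY$. Use it in place of the part between $A$ and $U$. The result is a back-door path with all its colliders in $\YY$. It is no longer than before, since the new part contains no vertex of $Z$.
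\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:markov}]
Let $P^a$ be the law of the vertices of $\G^*$ obtained by substituting the constant $a$ for $A$ in the factors of the children of $A$. It factorizes according to $\G^*$. Separation in $\HH$ implies separation in the moral graph, so $(A,U)\ind(Y,U')\mid S$ under $P^a$. The vector $(A,\CC)$ has the same law under $P$ and $P^a$, and the two laws agree on the event $A=a$. This gives both independences. If $\ell(Z)>0$, taking $S=Z$ gives $E_{P^a}(Y\mid Z)=b(a,Z)$. Finally, $\chi_\pi(P)=\sum_aE_{P^a}\{\pi(a\mid L)Y\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
Suppose a path between the two sets avoids $S_u$. It has a subpath from some $U\in\{A\}\cup Z_u^-$ to some $W\in\{Y\}\cup Z_u^+$ whose interior has weight zero. Then $r_W\le u$. This is impossible, because $r_W>u$ on $Z_u^+$ and $r_Y=2\kappa\ell(Z)>u$.
\end{proof}

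\subsection{Proof of Theorem \ref{thm:upper}}

Restriction to a box preserves the smoothness bounds, up to constants, and the independences given by Lemmas \ref{lem:markov} and \ref{lem:sweep}. By linearity, it suffices to treat $\int bf$ on the unit cube. All $L^2$ norms are with respect to Lebesgue measure.

For each $W$, choose an orthonormal basis of $\mathcal V_{W,0}$ that contains the constant 1, and call its elements level 0 functions. For $j\ge1$, choose an orthonormal basis of $\mathcal V_{W,j}\ominus\mathcal V_{W,j-1}$ whose elements are each supported on one dyadic cube of side $2^{-(j-1)}$ \citep{alpert}. There are boundedly many such level $j$ functions per cube. They are bounded by a multiple of $2^{jd_W/2}$ and are orthogonal to polynomials of degree at most $\underline{s}_W$.

For $j=(j_W)_{W\in Z}$, let $\Delta_j$ be the projection onto the span of the tensor products with these levels. For $\tau\in\mathbb R^Z$ define
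\[
\|h\|_{(\tau)}^2=\sum_j2^{2\sum_W\tau_Wd_Wj_W}\|\Delta_jh\|_2^2 .
\]
Let $E_S$ integrate out the variables outside $S$. Both $E_S$ and $\Pi_S$ retain a subset of the coefficients in the tensor basis, so both are contractions in each of these norms. Also $|\int h|\le\|h\|_{(\tau)}$ and $\|1\|_{(\tau)}=1$.

The coordinates of $\tau$ in the next lemma may have different signs.

\begin{lemma}\label{lem:mult}
Let $\alpha=(1-\kappa)/2$. If $|\tau_W|\le\kappa\gamma_W$ for all $W$, then
\[
\|gh\|_{(\tau)}\lesssim\|g\|_\infty^{\alpha}\|g\|_{\mathbf s}^{1-\alpha}\|h\|_{(\tau)}.
\]
\end{lemma}

\begin{proof}
Consider one block, and basis functions $\phi,\phi'$ of levels $j>j'$. On the cube that supports $\phi$, the function $\phi'$ is a polynomial whose derivatives of order $i$ are $\lesssim2^{j'(d/2+i)}$. Hence on that cube $g\phi'$ differs from a polynomial of degree $\underline{s}$ by $\lesssim\|g\|_{\mathbf s}2^{j'(d/2+s)}2^{-js}$. Since $\|\phi\|_1\lesssim2^{-jd/2}$,
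\[
\Big|\int g\phi\phi'\Big|\lesssim\|g\|_{\mathbf s}\,2^{-(s+d/2)|j-j'|}.
\]
The bound also holds for $j<j'$, by symmetry, and trivially for $j=j'$.

The integral vanishes unless the supports overlap. Each finer function overlaps boundedly many coarser ones, and each coarser function overlaps $\lesssim2^{d|j-j'|}$ finer ones. By (H2), the bounds for the entries multiply over the blocks, and so do these counts. Schur's test therefore shows that the $L^2$ operator norm of $h\mapsto\Delta_j(g\Delta_{j'}h)$ is
\[
\lesssim\|g\|_{\mathbf s}\,2^{-\theta(j-j')},\qquad\text{where }\theta(i)=\sum_Ws_W|i_W|.
\]
This norm is also at most $\|g\|_\infty$, and so it is $\lesssim\|g\|_\infty^\alpha\|g\|_{\mathbf s}^{1-\alpha}2^{-(1-\alpha)\theta(j-j')}$. The weights $2^{\sum_W\tau_Wd_Wj_W}$ at $j$ and $j'$ differ by a factor of at most $2^{\kappa\theta(j-j')}$. Since $1-\alpha-\kappa=\alpha$ and $\sum_i2^{-\alpha\theta(i)}<\infty$, Young's inequality for convolutions completes the proof.
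\end{proof}

From now on we condition on the pilots and assume \eqref{eq:pilot}. The updates in Algorithm \ref{alg:est} are affine and use independent folds. Thus $w_t=E\widehat w_t$ satisfies
\begin{equation}\label{eq:mean}
w_t=w_{t-1}+\Pi_S(f-pw_{t-1})/\widehat p_S,\qquad w_0=0,
\end{equation}
where $S$ is the set used at step $t$. Let $\omega=f/p$ be the inverse propensity score. By Lemmas \ref{lem:markov} and \ref{lem:sweep} at $u=0$, it depends only on $S_0$.

\begin{proposition}\label{prop:bias}
$|\int(\widehat b-b)(f-pw_T)|\lesssim n^{-\rho}$, and $\|w_T-\omega\|_2\to0$ uniformly over the model.
\end{proposition}

\begin{proof}
Let $\nu_t=f-pw_t=p(\omega-w_t)$. Let $\tau_W(u)$ be $r_W+\kappa\gamma_W-u$, truncated to the interval $[-\kappa\gamma_W,\kappa\gamma_W]$, and abbreviate $\|\cdot\|_{(\tau(u_i))}$ to $\|\cdot\|_{[i]}$. We show by induction that, for $0\le i<I$,
\begin{equation}\label{eq:induct}
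\|E_{S_{u_i}}\nu_{qi}\|_{[i]}\lesssim J^{-u_i}.
\end{equation}
For $i=0$ this is Lemma \ref{lem:mult} with $g=f$ and $h=1$.

Assume \eqref{eq:induct}. Put $S=S_{u_i}$ and $\delta=1-p_S/\widehat p_S$. For the steps $t$ of stage $i$, \eqref{eq:mean} gives
\[
E_S\nu_t=E_S\nu_{t-1}-(1-\delta)\Pi_S\nu_{t-1},
\qquad
\Pi_S\nu_t=\Pi_S(\delta\,\Pi_S\nu_{t-1}).
\]
By \eqref{eq:pilot} and Lemma \ref{lem:mult}, multiplication by $\delta$ has norm $\lesssim n^{-c_0\alpha}$. Since $qc_0\alpha\ge1$, the function $\nu=\nu_{q(i+1)}$ satisfies
\begin{equation}\label{eq:stage}
\|E_S\nu\|_{[i]}\lesssim J^{-u_i},\qquad\|\Pi_S\nu\|_{[i]}\lesssim n^{-1}J^{-u_i}.
\end{equation}

Let $v=u_{i+1}-u_i\le1$. By the choice of the $u_i$, we have $\tau_W(u_{i+1})=\tau_W(u_i)-v$ for every $W\in S$. The non-zero coefficients of $E_S\nu-\Pi_S\nu$ have $j_W=0$ out of $S$ and $2^{\sum_Wd_Wj_W}>J$. Therefore
\begin{equation}\label{eq:gain}
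\|E_S\nu\|_{[i+1]}\le\|\Pi_S\nu\|_{[i]}+J^{-v}\|E_S\nu\|_{[i]}\lesssim J^{-u_{i+1}}.
\end{equation}

We now use the graph. Write $Z^\pm=Z^\pm_{u_i}$. All the sets used so far lie in $Z^-\cup S$, so $\omega-w_{q(i+1)}$ is a function of these variables. By Lemmas \ref{lem:markov} and \ref{lem:sweep}, $Z^+\ind Z^-\mid S,A=a$. Hence
\begin{equation}\label{eq:transfer}
E_{S\cup Z^+}\nu=g\,E_S\nu,\qquad\text{where }g=p_{S\cup Z^+}/p_S,
\end{equation}
and $\|g\|_{\mathbf s}\lesssim1$ by (H1). If $i<I-1$, then $S_{u_{i+1}}\subset S\cup Z^+$. So \eqref{eq:gain}, \eqref{eq:transfer} and Lemma \ref{lem:mult} give \eqref{eq:induct} for $i+1$.

If $i=I-1$, then $\widehat b-b$ is a function of $S\cup Z^+$ with bounded mixed norm. The same three facts give
\[
\Big|\int(\widehat b-b)\nu\Big|=\Big|\int(\widehat b-b)\,g\,E_S\nu\Big|\lesssim\|E_S\nu\|_{[I]}\lesssim J^{-u_I}=n^{-\rho}.
\]

For the second claim, note that $\tau_W(0)=\kappa\gamma_W$ on $S_0$. So \eqref{eq:stage} with $i=0$ gives
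\[
\|p_{S_0}(\omega-w_q)\|_2=\|E_{S_0}\nu_q\|_2\lesssim n^{-1}+J^{-\kappa\min_W\gamma_W}.
\]
By \eqref{eq:mean}, $\omega-w_t=G_t(\omega-w_{t-1})$, where
\[
G_th=h-\Pi_S(ph)/\widehat p_S.
\]
These operators are uniformly bounded on $L^2$, and their number does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It remains to control the sampling error in the weights. Let $n_0=\lfloor n/\log n\rfloor$, and let $l_n$ denote a fixed power of $\log n$ that may change from line to line. The hyperbolic cross involves $\lesssim l_n$ indices $j$. Each $\Delta_j$ is bounded on $L^\infty$, and its kernel is $\lesssim2^{\sum_Wd_Wj_W}$ on the diagonal. Hence
\[
\|\Pi_Sh\|_\infty\lesssim l_n\|h\|_\infty,\qquad\sup_z\Gamma_S(z,z)\lesssim l_nJ.
\]

We have $\widehat w_t-w_t=G_t(\widehat w_{t-1}-w_{t-1})+\xi_t$, where
\[
\xi_t(z)=(\mathbb P_t-P)\big[\Gamma_S(z,Z)\{1-I_a\widehat w_{t-1}(Z)\}\big]\big/\widehat p_S(z)
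\]
has mean zero given the earlier folds. Since $\int\Gamma_S(z,z')^2dz=\Gamma_S(z',z')$,
\[
E\|\xi_t\|_2^2\lesssim\frac{l_nJ}{n_0}\big(1+E\|\widehat w_{t-1}\|_2^2\big).
\]
As $\kappa<1$, induction on $t$ gives $E\|\widehat w_t-w_t\|_2^2\to0$ and $E\|\widehat w_t\|_2^2\lesssim1$.

Put $g_T=p(b-\widehat b)$ and $g_{t-1}=G_t^*g_t$, where $G_t^*g=g-p\,\Pi_S(g/\widehat p_S)$ is the adjoint of $G_t$. Then $\|g_t\|_\infty\lesssim l_nn^{-c_0}$ and
\[
\int g_T(\widehat w_T-w_T)=\sum_{t=1}^T\int g_t\xi_t
=\sum_{t=1}^T(\mathbb P_t-P)\big[\Pi_S(g_t/\widehat p_S)(Z)\{1-I_a\widehat w_{t-1}(Z)\}\big].
\]
The second moment of this sum is $\lesssim l_nn^{-2c_0}/n_0=o(n^{-1})$.

Let $\widehat\varphi=\widehat b+I_a\widehat w_T(Y-\widehat b)$ and $\varphi=b+I_a\omega(Y-b)$. By the last bound and Proposition \ref{prop:bias},
\[
P\widehat\varphi-\int bf=\int(\widehat b-b)(f-pw_T)+\int g_T(\widehat w_T-w_T)=O(n^{-\rho})+o_p(n^{-1/2}).
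\]
Moreover $P(\widehat\varphi-\varphi)^2\to0$ in probability. By Chebyshev's inequality, the centered means of $\widehat\varphi$ and $\varphi$ over the remaining observations differ by $o_p(n^{-1/2})$. These observations make up a fraction $1-o(1)$ of the sample, so the centered mean of $\varphi$ over them is $(\mathbb P_n-P)\varphi+o_p(n^{-1/2})$. All bounds are uniform over the model. Summing over treatment values and boxes gives the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We build two priors on $\mathcal P(M)$, indexed by $\theta=\pm1$. A rapidly oscillating perturbation along a back-door path creates a spurious association with sign $\theta$. A second perturbation creates a causal effect that cancels this association in the average law of one observation.

Fix a back-door path $A=W_0,W_1,\dots,W_m=Y$ of length $\ell^*$ whose colliders lie in $\YY$. Call its non-colliders \emph{links}, and call a vertex a \emph{head} if some edge of the path points into it. Both $A$ and $Y$ are heads, since they have no children in $\G^*$. For each collider $C$, choose a directed path in $\G^*$ from $C$ to a vertex $t(C)$ that belongs to $L$ or is a parent of $Y$. We call it the \emph{route} of $C$; it may have no edges.

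Vertices of $\G^*$ outside $\CC\cup\{A,Y\}$ will take values in $[0,1]$, and vertices outside $\G^*$ will be constant. The interior vertices of one directed path from $A$ to $Y$ in $\G$ also carry a copy of $A$. They are unmeasured, and they allow the factor of $Y$ to depend on $A$.

\paragraph{Oscillating functions.}
We use a finite set of \emph{types}: two denoted by $0$ and $1$, and one for each collider. Assign distinct odd primes $p_\iota$ to the types, and let $Q$ be their product. For $x\in[0,1)^d$, let $\bar x$ be $x$ with its first coordinate $x_1$ reduced modulo $1/Q$. The \emph{residue of type $\iota$} of $x$ is $\lfloor Qx_1\rfloor\bmod p_\iota$. By the Chinese remainder theorem, $\bar x$ and the residues determine $x$, and they are independent and uniform when $x$ is uniform.

A function of type $\iota$ has the form
\[
\operatorname{Re}\big\{\zeta(x)\exp(2\pi\mathrm{i}\,Qx_1/p_\iota)\big\},
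\]
where $\zeta$ has period $1/Q$ in $x_1$. It depends only on $\bar x$ and the residue of type $\iota$. Averaged over that residue, it gives $0$ and its square gives $|\zeta|^2/2$.

For a collider $C$ and a vertex $W$, let $\phi^C_W$ be the function of $x_W$ of type $C$ with $\zeta=1$. For each link $W$ we define functions $\lambda_W$ and $\lambda'_W$ of $x_W$, of types $0$ and $1$. If $W\notin Z$, both have $\zeta=1$, and we put $v_W=1/2$.

For $W\in Z$, let $K$ be a large number and let $N_W\ge2Q$ be a multiple of $Q$ of order $K^{1/d_W}$. Fix a smooth non-negative function $B$, supported in $(-3/4,3/4)$, with $\sum_{k\in\mathbb Z}B(\cdot-k)^2=1$. For $\lambda_W$ take
\[
\zeta_W(x)=N_W^{-s_W}\sum_{k\in\mathbb Z^{d_W}}\epsilon_{W,k}\prod_{l=1}^{d_W}B(N_Wx_l-k_l).
\]
The phases $\epsilon_{W,k}$ are uniform on the unit circle. They have period $N_W/Q$ in $k_1$ and are otherwise independent. Define $\lambda'_W$ from an independent copy $\zeta'_W$, and put $v_W=N_W^{-2s_W}/2$.

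The H\"older norms of $\lambda_W$ and $\lambda_W'$ are bounded uniformly in $K$, and their absolute values are $\lesssim v_W^{1/2}$. At each $x$, their means over the phases are $0$ and their second moments are exactly $v_W$. Also $|\zeta'_W|^2=2v_W$ on a set of measure at least $2^{-d_W}$, where only one term is non-zero. Note that
\begin{equation}\label{eq:amp}
\prod_{\text{links }W}v_W\asymp K^{-2\ell^*}.
\end{equation}

\paragraph{The laws.}
Let $e(1)=1$, $e(0)=-1$, and $e(a)=0$ otherwise. Let $\Psi=\prod_{C:\,t(C)\notin L}\phi^C_{t(C)}$. For each head $W$ put
\[
h_W=g_W\prod_{U\to W\text{ on the path}}\lambda_U,
\qquad
g_W=\begin{cases}
\theta e(A)&\text{if }W=A,\\
\lambda_W&\text{if $W$ is a link},\\
\phi^W_W&\text{if $W$ is a collider},\\
(2Y-1)\Psi&\text{if }W=Y.
\end{cases}
\]

Let $W_j$ be the first collider, or $Y$ if there is none. For the heads among $W_j,\dots,W_m$, define $h'_W$ in the same way with $\lambda'$ in place of $\lambda$, subject to two changes. We omit the factor $\lambda'_{W_{j-1}}$ from $h'_{W_j}$, and we multiply $h'_Y$ by $-\theta e(A)\beta$, where
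\[
\beta=\eta^{\#\{\text{heads before }W_j\}}\prod_{\text{links $W$ before }W_j}v_W
\]
and $\eta>0$ is a small constant. All other $h_W$ and $h'_W$ are zero.

Each $\lambda_W$ occurs in exactly two of the functions $h$, those of two consecutive heads, and any two consecutive heads share one $\lambda_W$. The same holds for the $\lambda'_W$ that occur in the functions $h'$. We call this the \emph{chain property}.

Take $Y$ to be binary. With respect to the uniform probability measure, give each $W$ the conditional density
\begin{equation}\label{eq:law}
(1+\eta h_W+\eta h'_W)\prod_{(C,U)}(1+\eta\phi^C_U\phi^C_W).
\end{equation}
The product is over the pairs for which $U\to W$ is an edge of the route of $C$, and it is empty for $A$ and $Y$. Expression \eqref{eq:law} depends only on $W$ and its parents. Its factors involve different types of functions of $x_W$, so it averages to one over the residues of $W$. For $A$ and $Y$ it averages to one over their values. Hence, for small $\eta$, it defines a law $P_{\theta,\epsilon}\in\mathcal M(\G)$. Averaging in reverse topological order shows that the $\bar x_W$ are independent and uniform under this law, whatever $\theta$ and $\epsilon$ are.

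By (H1), the density of $(A,\CC)$ and the outcome regression differ from $1/\#\mathcal A$ and $1/2$ by $\lesssim\eta$ in the norm $\|\cdot\|_{\mathbf s}$. So we can fix $\eta$, independently of $K$, such that every $P_{\theta,\epsilon}$ belongs to $\mathcal P(M)$.

Let $\pi$ assign treatment 1 if $\prod_{C:\,t(C)\in L}\phi^C_{t(C)}>0$, and treatment 0 otherwise. This is a grid rule that does not depend on $K$. It is static if the product is empty.

\begin{lemma}\label{lem:gap}
There is $c_1>0$ such that $-\theta\{\chi_\pi(P_{\theta,\epsilon})-1/2\}\ge c_1K^{-2\ell^*}$ for all $\theta$ and $\epsilon$.
\end{lemma}

\begin{proof}
We compute the mean of $2Y-1$ under the intervention by expanding the product of the densities \eqref{eq:law} and averaging over the residues. A term can contribute only if it contains $h_Y$ or $h'_Y$.

By the chain property, a contributing term with $h_Y$ must contain $h_W$ for every head. This is impossible, since the intervention removes $h_A$. A contributing term with $h'_Y$ must contain every non-zero $h'_W$, and it can then contain no $h_W$. For each collider $C$ it contains $\phi^C_C$, which forces it to contain in turn the factor of each edge of the route of $C$. So exactly one term contributes.

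Under $\pi$, the value $e(A)$ is almost surely the product of the signs of the $\phi^C_{t(C)}$ with $t(C)\in L$. Thus, in the contributing term, each $\phi^C_W$ on a route appears either squared or in absolute value. In both cases its average over its residue is at least $1/2$. Each $\lambda'_W$ with $W$ after $W_j$ appears squared. The term is therefore $-\theta$ times a quantity that is
\[
\gtrsim\beta\prod_{\text{links $W$ after }W_j}\int|\zeta'_W|^2\gtrsim K^{-2\ell^*},
\]
by \eqref{eq:amp}.
\end{proof}

Let $\overline P_\theta$ be the law of $n$ copies of $(Z,A,Y)$ under $P_{\theta,\epsilon}$, averaged over the phases. Write $H^2$ for the integrated squared difference of root densities.

\begin{lemma}\label{lem:hell}
If $n/K$ is small enough, then $H^2(\overline P_1,\overline P_{-1})\lesssim n^2K^{-1-4\ell^*}$.
\end{lemma}

\begin{proof}
Revealing more data can only increase the distance. We reveal everything except the residues of types $0$ and $1$ of the links outside $Z$. We condition on the $\bar x_W$ of all subjects, whose law depends neither on $\theta$ nor on $\epsilon$.

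Join two subjects if, given these values, some phase enters the densities of both. Given one subject, the probability that another is joined to it is $\lesssim1/K$. Different connected components involve independent phases, so they are conditionally independent under the mixture. For a component with $t$ subjects, let $F_\theta$ be the conditional density of its remaining data with respect to the uniform measure. Then $F_\theta\ge c_2^{-t}$, where $c_2,c_3,\dots$ are constants.

Suppose first that $t=1$. Expand $\prod_W(1+\eta h_W+\eta h'_W)$ and average over the phases and the unrevealed residues. By the chain property, a surviving term contains all the non-zero $h_W$ or none, and likewise for the $h'_W$. It cannot contain both $h_Y$ and $h'_Y$. The term with all the $h_W$ averages to
\[
\theta e(A)(2Y-1)\Psi\;\eta^{\#\text{heads}}\prod_{\text{links }W}v_W\prod_{\text{colliders }C}\phi^C_C .
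\]
By the choice of $\beta$, the term with all the $h'_W$ averages to the negative of this. The factors from the routes do not depend on $\theta$ and are unaffected by the averaging. Hence $F_1=F_{-1}$.

For $t\ge2$, the expansion has at most $c_3^t$ terms. A term survives only if each $\lambda_W$ and each $\lambda'_W$ occurs an even number of times over the $t$ subjects. For $W\in Z$ this follows by changing the sign of all the phases of that function. For $W\notin Z$ it follows by averaging over the unrevealed residue of each subject. By the chain property, all the $h_W$ occur with the same parity, and so do all the $h'_W$.

A term depends on $\theta$ only if $h_A$ or $h'_Y$ occurs an odd number of times. It then contains every non-zero $h_W$, or every non-zero $h'_W$, at least once. By \eqref{eq:amp},
\[
|F_1-F_{-1}|\le c_4^tK^{-2\ell^*},\qquad\text{and so}\qquad H^2(F_1,F_{-1})\le c_5^tK^{-4\ell^*}.
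\]

Counting spanning trees, the expected number of components of size $t$ is at most
\[
\binom nt t^{t-2}(c_6/K)^{t-1}\le n\exp(t)\,(c_6n/K)^{t-1}.
\]
Since $H^2$ is subadditive over independent components, summing over $t\ge2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $K=K_0n^{2/(1+4\ell^*)}$. Since $\ell^*<1/4$, we have $n/K\to0$. For a large constant $K_0$, Lemma \ref{lem:hell} gives $H^2\le1/4$, so the total variation distance between $\overline P_1$ and $\overline P_{-1}$ is at most $1/2$. Every test of $\theta$ therefore errs with probability at least $1/4$ under one of the two mixtures. Consider the test based on the sign of $1/2-\widehat\chi$. By Lemma \ref{lem:gap}, it errs only if $|\widehat\chi-\chi_\pi(P_{\theta,\epsilon})|\ge c_1K^{-2\ell^*}$. This is a constant multiple of $n^{-4\ell^*/(1+4\ell^*)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:design}}

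\begin{proof}
Given a cut of finite capacity in $\mathcal D_k$, let $\mu(x)$ be the number of $j$ for which $(x,j)$ is outside the cut. Then $(x,j)$ is in the cut exactly when $j>\mu(x)$. In this way the cuts of finite capacity correspond to the labelings $\mu$, with values in $\{0,\dots,k\}$, such that
\[
\mu(Y'')=0,\qquad\mu(A')=k,\qquad\mu(W'')\le\mu(W')+1\quad(W\in\CC),
\]
and $\mu(W')\le\mu(U'')$ whenever $U\ne A$ and $W\ne Y$ are adjacent in $\HH$. Define
\[
Z(\mu)=L\cup\{W\in\CC:\mu(W'')=\mu(W')+1\}.
\]
The capacity of the cut is $c\{Z(\mu)\}-c(L)$. Along a path from $Y$ to $A$ the label goes from $0$ to $k$. It can increase only at vertices of $Z(\mu)$, and only by one. So $Z(\mu)$ is a $k$-fold adjustment set.

Conversely, let $Z$ be a $k$-fold adjustment set. Let $\mu_Z(W'')$ be the least number of vertices of $Z$ on a path from $Y$ to $W$ in $\HH$, truncated at $k$. Define $\mu_Z(W')$ in the same way without counting $W$. This labeling satisfies the constraints, and $Z(\mu_Z)\subset Z$. It follows that min-cuts give $k$-fold adjustment sets of minimum cost. In particular $O_k=Z(\mu^*)$ is one, where $\mu^*$ is the labeling of the smallest min-cut.

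Now let $Z$ have minimum cost. Since costs are positive, $Z(\mu_Z)=Z$, and $\mu_Z$ corresponds to a min-cut. Hence $\mu^*\ge\mu_Z$. We deduce two separations.

If a path from $Y$ to some $W\in Z\setminus O_k$ avoided $O_k$, then $\mu^*(W'')=0$, whereas $\mu_Z(W'')\ge1$. So $O_k$ separates $Y$ from $\{A\}\cup(Z\setminus O_k)$. If a path from some $W\in O_k\setminus Z$ to $A$ avoided $Z$, then $\mu_Z(W')=k$, whereas $\mu^*(W')\le k-1$. So $Z$ separates $A$ from $\{Y\}\cup(O_k\setminus Z)$. By Lemma \ref{lem:markov},
\[
Y\ind Z\setminus O_k\mid A,O_k\qquad\text{and}\qquad A\ind O_k\setminus Z\mid Z.
\]

These independences order the variances, as shown by \citet{rs2020} and \citet{ssr}. We recall the argument. For any adjustment set $Z$,
\[
\sigma^2_{\pi,Z}=\var\Big\{\sum_a\pi(a\mid L)b(a,Z)\Big\}+E\sum_a\frac{\pi(a\mid L)^2\var(Y\mid A=a,Z)}{f(a\mid Z)}.
\]
Let $U=O_k\cup Z$. By the first independence, the conditional mean and variance of $Y$ are the same for $O_k$ and $U$. Jensen's inequality applied to $1/f(a\mid U)$ then gives $\sigma^2_{\pi,O_k}\le\sigma^2_{\pi,U}$.

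By the second independence, $\psi_{P,\pi}(Z)-\psi_{P,\pi}(U)$ is a function of $(A,U)$ with mean zero given $U$. It is therefore uncorrelated with $\psi_{P,\pi}(U)$, and so $\sigma^2_{\pi,U}\le\sigma^2_{\pi,Z}$.
\end{proof}

\end{document}
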